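# The Order of Deception: A Limit Law for Forging by Reordering in Machine Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trainer who is asked to delete a data point may keep the model and present a forged training log that omits the point. Existing volume bounds measure the replacement data that make such a log possible. We ask how accurate a forgery can be when the trainer may only reorder the retained samples. Consider one pass of stochastic gradient descent (SGD) over $N$ independent samples, with a fixed number $n$ of parameters and step size proportional to $1/N$. For analytic, possibly non-convex losses satisfying explicit nondegeneracy conditions, we prove that the best ordering reproduces the original model with error of exact order $N^{-1/2}(N!)^{-1/n}$. At this scale the $N!$ attainable models, viewed from the original one, converge to a mixed Poisson process, which gives the limit law of the best error. Above this scale we count the forging orders, and show that a random one produces a data sequence within $o(1)$ of an i.i.d. sample in total variation. The conditions hold for linear regression and, at almost every checkpoint, for shallow tanh networks. The main step is a list-decoding argument that recovers the order of training from the derivative of the final model.

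## 1 Introduction

One way to certify that a data point has been unlearned is to publish a training log that never uses it, and to let an auditor replay the log. Thudi et al. [21] observed that this certificate can be forged, since different logs may lead to almost the same model. Dixit, Hui and Saab [12] quantified the problem through the *$\epsilon$-forging set*, which consists of the replacement points that reproduce a gradient within tolerance $\epsilon$. They proved that this set has small Lebesgue measure. They then argued that a forger is driven toward unusual data, which a distribution test could expose.

This suggests a stricter audit that forbids replacement data altogether. The auditor knows the retained samples and accepts only logs that use each of them once, at the original step size. The trainer still chooses their order. The forging set is now a set of permutations, and a volume bound cannot tell us that it has any elements. At which tolerance does it become non-empty? How large is it? Do its elements look suspicious? We answer all three questions.

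### 1.1 Problem Setup

Let $f(w;x)$ be a loss with parameter $w\in\mathbb R^n$ and data point $x\in\mathbb R^d$. Fix $\tau>0$, take step size $\tau/N$, and write
$$g_x(w)=g(w,x):=-\tau\nabla_wf(w;x),$$
so that an SGD update is $w\mapsto w+N^{-1}g_x(w)$. The retained samples $X=(X_1,\dots,X_N)$ are independent with density $p$. Throughout we assume the following.

**P1.** The density $p$ vanishes outside a compact convex set $D_2\subset\mathbb R^d$ with non-empty interior. On $D_2$ it agrees with a positive function in $\mathcal C^\infty(\mathbb R^d)$.

The point $x^*$ to be deleted was used at a checkpoint $w_0$. Both are fixed, and we assume $\nabla_wf(w_0;x^*)\ne0$, since otherwise deletion has no effect. Put $w_0^*=w_0+N^{-1}g_{x^*}(w_0)$.

A *run* $\rho$ consists of a start in $\{w_0,w_0^*\}$ and a permutation $\pi$ of $\{1,\dots,N\}$. Its endpoint $F_\rho=F_\rho(X)$ is obtained by applying the updates for $X_{\pi(1)},\dots,X_{\pi(N)}$ in turn. We abbreviate the run $(w_0,\pi)$ to $\pi$.

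The true run is $\rho^*=(w_0^*,\sigma)$, where $\sigma$ is a uniform permutation independent of $X$. It produces the model $w^*=F_{\rho^*}$. The *$\epsilon$-forging set of orderings* is
$$S_\epsilon:=\{\pi:\|F_\pi-w^*\|\le\epsilon\}.$$
Each of its elements is an exactly replayable log that omits $x^*$. The critical tolerance turns out to be
$$\epsilon_N:=N^{-1/2}r_N,\qquad r_N:=(N!)^{-1/n}.$$

### 1.2 Related Work and Contributions

**Related Work.** The closest results are those of [12] and their sequel by Hui, Dixit and Saab [16]. The sequel improves the one-step exponent, bounds the volume of multi-step forging sets, and builds a sequential audit. These are upper bounds for freely chosen replacement data. Thudi et al. [21] prove that forgeries exist when the forger can sample fresh data and the batch size grows, and Zhang et al. [23] substitute nearest retained neighbours. Baluta et al. [2] and Suliman et al. [19] give evidence that existing step-by-step attacks fail at strict tolerances.

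Shumailov et al. [18] introduced reordering attacks on SGD, and Choi et al. [8] defend against them by deriving the order from a hash. It is well known that exchanging two updates produces a Lie bracket; see [11, 20, 22]. For a random order, Anshelevich and Nguyen [1] prove a law of large numbers for products of exponentials, and Hoeffding [15] proves a central limit theorem for sums. These results do not resolve the spacing between individual outcomes.

Poisson statistics at the mean spacing are known as the local random energy model property [3]. They have been established for number partitioning [4, 5] and related disordered systems [6]; see also [9]. Those models have exponentially many scalar energies, which are linear in the disorder or jointly Gaussian. Ours has factorially many vectors, each a composition of nonlinear maps. We know of no earlier local limit law in this setting.

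**Our Contributions.** Theorem 1 gives the asymptotic size of $S_\epsilon$ for $\epsilon_N\ll\epsilon\ll N^{-1/2}$. Theorem 2 proves the mixed Poisson limit at scale $\epsilon_N$, and hence matching possibility and impossibility results. Theorem 3 shows that above this scale the forged log passes every test for independent sampling. All three rest on estimates for only two runs at a time. The main new ingredient is the decoding bound of Lemma 2.

**Paper Organization.** Section 2 explains the scale $\epsilon_N$. Section 3 states the result for two concrete models. Section 4 treats general losses, Section 5 treats detection, and Section 6 concludes. Full proofs are in the appendices.

### 1.3 Notation

Norms are Euclidean or operator norms. The unit ball of $\mathbb R^n$ has volume $\omega_n$, and $\varphi_A$ is the density of $\mathcal N(0,A)$. For a matrix with $n$ rows, $s_n(A)=\min_{\|u\|=1}\|u^TA\|$. The bracket of two vector fields is $[a,b]=(Db)a-(Da)b$. The matrix $DF_\rho$ is the $n\times dN$ derivative with respect to $X$. We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$.

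Positive constants $c,C$ may depend on $f,p,\tau,w_0,x^*$ and on fixed test functions, but not on $N$, $\epsilon$ or the runs. All estimates are for sufficiently large $N$. "With high probability" means with probability tending to one.

## 2 Motivation

**Reordering can outweigh a deletion.** Omitting $x^*$ moves the endpoint by order $1/N$. Exchanging consecutive samples $x,x'$ moves an iterate by $\pm N^{-2}[g_x,g_{x'}]+O(N^{-3})$. A full shuffle accumulates many such exchanges.

To describe its effect, let $\bar g=\mathbb Eg_{X_1}$ and $\tilde g_x=g_x-\bar g$. Let $\bar w_t$ solve $\dot{\bar w}_t=\bar g(\bar w_t)$ with $\bar w_0=w_0$. Let $\Phi_t$ be the derivative at $\bar w_t$ of the flow from time $t$ to time $1$. Define
$$\psi_t(x)=\Phi_t\tilde g_x(\bar w_t),\qquad \bar\psi=\int_0^1\psi_t\,dt,\qquad \Sigma=\int_0^1\operatorname{Cov}\big((\psi_t-\bar\psi)(X_1)\big)\,dt.\tag{2.1}$$
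Thus $\psi_t(x)$ is the influence of a sample used at time $t$. For a uniform order, Lemma 3 shows that
$$Y_\rho:=\sqrt N\Big(F_\rho-\bar w_1-\frac1N\sum_j\bar\psi(X_j)\Big)$$
is asymptotically $\mathcal N(0,\Sigma)$. The centring is the same for all runs, so reordering spreads the endpoints over a region of diameter about $N^{-1/2}$. If the $N!$ endpoints filled it evenly, their spacing would be of order $\epsilon_N$.

**Counting does not suffice.** For $f(w;x)=-x\cdot w$, every order gives the same endpoint. If the data take only $m$ values, there are at most $m^N$ endpoints, whatever the loss. A proof must therefore exclude clustering at superexponentially small distances. Concentration bounds with failure probability $e^{-cN}$ cannot do this alone, because they leave $e^{-cN}N!$ orders uncontrolled.

## 3 Case Study: Linear Regression and Shallow Neural Networks

Write $x=(z,y)$ for a feature vector and a real label, and let $f(w;x)=\frac12(m(w,z)-y)^2$.

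**Proposition 1.** *Assume P1, and consider either of the following models.*

1. *Linear regression, $m(w,z)=w\cdot z$, at any checkpoint $w_0$.*
2. *The network $m(w,z)=\sum_iv_i\tanh(W_i\cdot z)$ of any fixed width, with both layers trained. Here $w_0$ is not a critical point of the population loss, and satisfies $v_i\neq0$, $W_i\ne0$ and $W_i\ne\pm W_j$ for $i\ne j$. Almost every $w_0$ qualifies.*

*Then, for every $\tau>0$, the matrix $\Sigma$ is positive definite, and for every $s>0$,*
$$\mathbb P\Big(\min_\pi\|F_\pi-w^*\|>s\,\epsilon_N\Big)\longrightarrow\mathbb E\exp\Big(-\frac{\omega_ns^n\,e^{-\chi_n^2/2}}{\sqrt{\det(2\pi\Sigma)}}\Big),\tag{3.1}$$
*where $\chi_n^2$ is chi-squared with $n$ degrees of freedom.*

This follows from Theorem 2, whose hypotheses are checked in Appendix D.

**Remark 1 (An explicit constant).** In linear regression, let $w_0$ be the population minimizer. Suppose that $\mathbb Ezz^T=I$ and $\mathbb E(y-w_0\cdot z)^2zz^T=\nu I$. Then $\psi_t=\tau e^{-\tau(1-t)}(y-w_0\cdot z)z$, so
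$$\Sigma=\nu\Big(\frac\tau2(1-e^{-2\tau})-(1-e^{-\tau})^2\Big)I.$$

## 4 Forging by reordering for analytic loss functions

**Assumptions**

**A1. (Smoothness)** The loss is real analytic on $\mathbb R^n\times\mathbb R^d$. Some closed ball $D_1$ contains $\bar w_t$ for $0\le t\le1$ and, for all large $N$, the iterates of every run with data in $D_2$.

**A2. (The time of use matters)** The matrix $\Sigma$ is positive definite, and the functions $\psi_t$, $0\le t\le1$, are pairwise distinct.

**A3. (Noncommutation)** Let $\mathcal L(w)=\operatorname{span}\{[\tilde g_x,\tilde g_{x'}](w):x,x'\in D_2\}$. Then $\mathcal L(w_0)=\mathbb R^n$, and $\mathcal L(\bar w_t)\ne\{0\}$ for $0\le t\le1$.

We assume P1 and A1–A3 from now on, except in Appendix D. No relation between $n$ and $d$ is required. We write $Y^*=Y_{\rho^*}$ and let $G\sim\mathcal N(0,\Sigma)$.

### 4.1 Anti-concentration for pairs of runs

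**Definition 1.** A run $\rho$ with order $\pi$ uses sample $j$ at time $t_j=\pi^{-1}(j)/N$. Let $\mu$ be the empirical measure of the points $(X_j,t_j)$, and let $\mu_\infty=p\otimes\mathrm{Unif}[0,1]$. The *discrepancy* of $\rho$ is
$$\Delta(\rho)=\int|\hat\mu-\hat\mu_\infty|^2\,d\gamma,$$
where hats denote Fourier transforms and $\gamma$ is the standard Gaussian measure. For two runs, define $\Delta(\rho,\rho')$ in the same way from the points $(X_j,t_j,t'_j)$ and the measure $p\otimes\mathrm{Unif}[0,1]^2$.

The supports are compact, so discrepancy tends to zero exactly when the empirical measure converges weakly to its reference measure. A small value of $\Delta(\rho,\rho')$ means that the two orders look independent.

Our first bound has a small exponent, but it applies to every pair of runs.

**Lemma 1.** *There are $\alpha\in(0,1]$ and $\eta_1>0$ with the following property. For any distinct runs $\rho,\rho'$ there are indices $a,b$ such that, for all $\epsilon>0$,*
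$$\mathbb P\big(\|F_\rho-F_{\rho'}\|\le\epsilon,\ \Delta(\rho)\le\eta_1,\ \Delta(\rho')\le\eta_1\ \big|\ X_j,\ j\ne a,b\big)\le C(N^2\epsilon)^\alpha.$$

The next lemma shows that we need this weak bound for very few pairs.

**Lemma 2 (Decoding).** *For every $\kappa\in(0,1)$ there is $B>0$ such that the following holds for each run $\rho$, with probability at least $1-\exp(-N^{\kappa/2})$. At most $N^{2\kappa N}$ runs $\rho'$ satisfy*
$$s_n(DF_\rho-DF_{\rho'})<N^{-B}.$$

*Proof sketch.* If $u^TDF_{\rho'}\approx u^TDF_\rho$, then every sample has nearly the same sensitivity in both runs. Given a prefix of $\rho'$ and two rounded vectors, we can compute the sensitivity that each sample would have if it came next. By A3, only a short list of samples gives the required value, which limits the ways to continue the prefix. ∎

**Definition 2.** Fix $\kappa=\alpha/(8n)$ and the corresponding $B$. A run $\rho$ is *regular* at $X$ if $\Delta(\rho)\le\eta_1$ and the counting bound of Lemma 2 holds.

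By Lemmas 2 and 3(a), a given run is irregular with probability at most $e^{-N^c}$.

**Proposition 2.** *For each $\eta>0$ there is $c>0$ such that, for every run $\rho$ and every $\epsilon\ge\epsilon_N$,*
$$\mathbb E\,\#\{\rho'\ne\rho:\ \rho,\rho'\text{ regular},\ \Delta(\rho,\rho')>\eta,\ \|F_\rho-F_{\rho'}\|\le\epsilon\}\le e^{-cN}(\epsilon/\epsilon_N)^n.$$

**Proposition 3.** *Let $\rho,\rho'$ have prescribed starts and independent uniform orders. Let $\theta\ge0$ be bounded, measurable and compactly supported. Uniformly in $r\ge r_N$,*
$$\mathbb E\Big[\theta\Big(\frac{Y_\rho-Y_{\rho'}}r\Big);\ \rho,\rho'\text{ regular}\Big]\le r^n\Big(\varphi_{2\Sigma}(0)\int\theta+o(1)\Big)+\frac{\|\theta\|_\infty}{N!}.$$

These four statements are proved in Appendix B.

### 4.2 Size of the forging set

**Theorem 1.** *Suppose that $\epsilon/\epsilon_N\to\infty$ and $\sqrt N\epsilon\to0$. For every compactly supported Riemann integrable function $\theta$,*
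$$\Big(\frac{\epsilon_N}\epsilon\Big)^n\sum_\pi\theta\Big(\frac{F_\pi-w^*}\epsilon\Big)-\varphi_\Sigma(Y^*)\int\theta\longrightarrow0\quad\text{in probability}.$$
*Moreover $Y^*$ converges in law to $G$. In particular,*
$$\frac{\#S_\epsilon}{N!}=(1+o_{\mathbb P}(1))\,\omega_n(\sqrt N\epsilon)^n\varphi_\Sigma(Y^*).$$

**Theorem 2.** *The point process*
$$\sum_\pi\delta_{(F_\pi-w^*)/\epsilon_N}$$
*converges in law, in the vague topology, to the process that, given $G$, is Poisson on $\mathbb R^n$ with constant intensity $\varphi_\Sigma(G)$. Consequently (3.1) holds, and*
$$\mathbb P(S_\epsilon\ne\emptyset)\longrightarrow\begin{cases}0&\text{if }\epsilon/\epsilon_N\to0,\\1&\text{if }\epsilon/\epsilon_N\to\infty.\end{cases}$$

The proofs are in Appendices C.1 and C.2. The limit depends on the learning problem only through $\det\Sigma$. In particular, it does not depend on the deleted point, even if that point lies outside the support of the data.

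## 5 Detecting and limiting the forger

**Theorem 3.** *Let $\epsilon$ be as in Theorem 1. Choose $\tilde\pi$ uniformly from $S_\epsilon$, or arbitrarily if $S_\epsilon$ is empty. Let $\pi$ be uniform and independent of $X$. Then the total variation distance between the laws of $(X,\tilde\pi)$ and $(X,\pi)$ tends to zero. In particular, the reported sequence $(X_{\tilde\pi(1)},\dots,X_{\tilde\pi(N)})$ is within $o(1)$ of $p^{\otimes N}$.*

The proof is in Appendix C.3.

**Remark 2 (What the auditor knows).** Theorem 3 covers an auditor with unlimited computation who knows $f,p,w_0,x^*$ and the retained data, and who receives the log and its endpoint. A forging set can therefore be superexponentially rare although its typical element passes every such test. The theorem does not cover an auditor who also holds the original model or trajectory and treats proximity to it as evidence, as in [16].

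An audit can also restrict the available orders, for instance by generating them from a short seed [8]. The next result quantifies this defence when different seeds give independent orders.

**Corollary 1.** *Let $\pi_1,\dots,\pi_M$ be independent uniform orders, independent of $(X,\sigma)$, with $M\to\infty$ and $M=o(N!)$. Then $\mathbb P(\min_i\|F_{\pi_i}-w^*\|>sN^{-1/2}M^{-1/n})$ converges to the right side of (3.1).*

*Proof.* With $\epsilon=sN^{-1/2}M^{-1/n}$, the probability equals $\mathbb E(1-\#S_\epsilon/N!)^M$. By Theorem 1, $M\#S_\epsilon/N!$ converges in law to $\omega_ns^n\varphi_\Sigma(G)$. ∎

Thus each bit of freedom in the seed gives the forger $1/n$ bits of accuracy.

## 6 Conclusions and Future Work

The order of the retained data is enough to conceal a deletion down to tolerance $N^{-1/2}(N!)^{-1/n}$, and no further. An audit that authenticates the samples but leaves their order free gives the forger this much accuracy.

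The results concern existence in exact arithmetic, with $n$ fixed. Corollary 1 reaches any inverse-polynomial tolerance with polynomially many trials, but we have no efficient method for reaching $\epsilon_N$. The proofs do not cover growing dimension, ReLU activations, discrete labels, or the regrouping of samples into mini-batches. Assumption A3 is sufficient, and we do not claim that it is necessary.

## Appendix A. Supporting lemmas

For a run with order $\pi$ and iterates $w^\rho_k$, let $M_k=\partial w_k^\rho/\partial w^\rho_0$. The following facts come from A1, the chain rule and the discrete Gronwall inequality.

- A composition of $k\le N$ consecutive updates has derivative $I+O(k/N)$ with bounded inverse. Its higher derivatives of each fixed order are bounded.
- If $j=\pi(k)$, then
$$N\partial_{X_j}F_\rho=M_NM_k^{-1}\,\partial_xg(w^\rho_{k-1},X_j).\tag{A.1}$$
Hence $\|DF_\rho\|\le CN^{-1/2}$.
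- Suppose each $X_j$ moves along a curve $X_j(s)$ in $D_2$, with derivatives of each order bounded uniformly in $j,N$. Then
$$\|\partial_s^kF_\rho\|\le C_k.\tag{A.2}$$
In particular $\|D^2F_\rho\|\le C$. Differentiation under the integral gives (A.2) for the discrepancies too.
- The map $g$ extends holomorphically near $D_1\times D_2$. Moving two samples within a fixed small complex neighbourhood of $D_2$ moves all iterates by $O(1/N)$, and preserves the first two bounds.

**Lemma 3.**

*(a) For each $\eta>0$ there is $c>0$ such that runs with independent uniform orders satisfy $\mathbb P(\Delta(\rho)>\eta)+\mathbb P(\Delta(\rho,\rho')>\eta)\le e^{-cN}$. The order of $\rho$ may instead be fixed.*

*(b) Along any sequence of runs and data with $N\to\infty$ and $\Delta(\rho)\to0$, we have, uniformly in $k$ and $j$,*
$$w_k^\rho-\bar w_{k/N}\to0,\qquad M_NM_k^{-1}-\Phi_{k/N}\to0,\qquad N\partial_{X_j}F_\rho-\partial_x\psi_{t_j}(X_j)\to0.$$

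*(c) For prescribed starts and independent uniform orders, $(Y_\rho,Y_{\rho'})$ converges in law to two independent copies of $G$.*

*Proof.* (a) Generate each order by sorting independent uniform variables $U_j$. The Dvoretzky–Kiefer–Wolfowitz inequality makes $\max_j|t_j-U_j|$ smaller than any fixed constant, with exponentially small failure probability. The set of measures with discrepancy at most $\eta$ contains a weak neighbourhood of the reference measure, specified by finitely many continuous functions. Apply Hoeffding's inequality to these functions. Relabelling the samples gives the last assertion.

(b) For continuous $a$, weak convergence gives
$$\frac1N\sum_{i\le k}a(i/N,X_{\pi(i)})-\int_0^{k/N}\mathbb Ea(t,X_1)\,dt\to0.$$
This is uniform in $k$, because both terms are Lipschitz in $k/N$. Taking $a=g(\bar w_t,x)$ and applying Gronwall's inequality gives the first limit. Let $\bar M_t$ be the derivative of the flow from time $0$ to time $t$. Taking $a=Dg_x(\bar w_t)\bar M_t$ gives $M_k-\bar M_{k/N}\to0$ in the same way. The other limits follow from $\Phi_t=\bar M_1\bar M_t^{-1}$ and (A.1).

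(c) Condition on the orders. With $e_k=w_k^\rho-\bar w_{k/N}$, $s=(k-1)/N$ and $x=X_{\pi(k)}$,
$$e_k=e_{k-1}+N^{-1}\big(\bar g(w^\rho_{k-1})-\bar g(\bar w_s)\big)+N^{-1}\tilde g_x(w^\rho_{k-1})+O(N^{-2}).$$
The terms $\tilde g_x(w_{k-1}^\rho)$ are bounded martingale differences and $e_0=O(1/N)$, so $\mathbb E\|e_k\|^2\le C/N$.

Linearizing the difference of $\bar g$ incurs an error $O(\|e_{k-1}\|^2)$. Replacing $\tilde g_x(w^\rho_{k-1})$ by $\tilde g_x(\bar w_s)$ incurs a martingale difference of $L^2$ norm $O(N^{-1/2})$. Solving the resulting linear recursion gives
$$Y_\rho=N^{-1/2}\sum_j(\psi_{t_j}-\bar\psi)(X_j)+O_{L^1}(N^{-1/2}).$$
The summands are independent, bounded and centred. By (a), the conditional covariance of each normalized sum tends in probability to $\Sigma$. The cross-covariance tends to zero because $\int_0^1(\psi_t-\bar\psi)\,dt=0$. The Lindeberg theorem completes the proof. ∎

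The next lemma is a standard sublevel estimate; see [7] for stronger forms.

**Lemma 4.** *Fix a compact convex set $K\subset\mathbb R^m$, a complex neighbourhood $U$ of $K$, a target dimension, and $c_0,C_0>0$. There are $C>0$ and $\beta\in(0,1]$ such that every holomorphic map $\phi$ with $\sup_U\|\phi\|\le C_0$ and $\sup_K\|\phi\|\ge c_0$ satisfies*
$$\operatorname{vol}\{x\in K:\|\phi(x)\|\le\delta\}\le C\delta^\beta\qquad(\delta>0).$$

*Proof.* Passing to a component, assume that $\phi$ is scalar and $|\phi(x_0)|\ge c$ for some $x_0\in K$. Consider the functions $\phi_1(s)=\phi(x_0+s(x_1-x_0))$ with $x_1\in K$. By Montel's theorem they lie in a fixed compact family of nonzero holomorphic functions on a neighbourhood of $[0,1]$.

For each member, choose a smaller neighbourhood whose boundary contains none of its zeros. Nearby members have the same number of zeros inside. After these zeros are divided out, the quotients are uniformly bounded below on the boundary, and hence inside.

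A finite subcover gives $m_0\ge1$ such that $|\phi_1(s)|\ge c\prod_i|s-z_i|$ on $[0,1]$, with at most $m_0$ factors. The sublevel set of $\phi_1$ therefore has length at most $C\delta^{1/m_0}$. Integrate in polar coordinates about $x_0$. ∎

## Appendix B. Proofs for Section 4.1

### B.1 Proof of Lemma 1

If the orders agree, the starts differ by at least $c/N$. An update shrinks distances by a factor no smaller than $1-C/N$. Hence $\|F_\rho-F_{\rho'}\|\ge c/N$, which suffices.

Otherwise, some $a$ immediately precedes some $b$ in $\rho$, while $b$ precedes $a$ in $\rho'$. Fix all other samples, and write $H(x,y)=F_\rho-F_{\rho'}$ for $(X_a,X_b)=(x,y)$. Define
$$\begin{aligned}H_1&=N\big(H(x,y)-H(x',y)\big),\qquad H_2=N\big(H(x,y)-H(x,y')\big),\\ H_3&=N^2\big(H(x,y)-H(x',y)-H(x,y')+H(x',y')\big).\end{aligned}$$
Each sample enters with a factor $1/N$. Thus $N\partial_xH$, $N\partial_yH$ and $N^2\partial_x\partial_yH$ are bounded, and the $H_i$ are bounded and holomorphic on a fixed neighbourhood of $D_2^4$.

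We claim that there are $c,\eta_1>0$ such that $\max_i\sup_{D_2^4}\|H_i\|\ge c$ whenever both discrepancies are at most $\eta_1$ for some $(x,y)$.

Suppose not. Then there is a sequence with $N\to\infty$ along which both discrepancies and all three $H_i$ tend to zero. The convergence of the discrepancies is uniform in $(x,y)$, since two samples affect them by $O(1/N)$. Pass to a subsequence on which the times of $a,b$ tend to $t,t$ in $\rho$ and to $s_a,s_b$ in $\rho'$. Lemma 3(b) gives
$$H_1\to(\psi_t-\psi_{s_a})(x)-(\psi_t-\psi_{s_a})(x').$$
The functions $\psi_s$ are centred, so $\psi_t=\psi_{s_a}$, and A2 gives $s_a=t$. Using $H_2$, we obtain $s_b=t$ in the same way.

In either run, let $w$ be the iterate just after the later of the two samples, and let $\Psi$ be the composition of the remaining updates. Then
$$\partial_x\partial_yF=D\Psi\,\partial_x\partial_yw+D^2\Psi(\partial_xw,\partial_yw).$$
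Only $o(N)$ updates separate the two samples. With all fields evaluated at $\bar w_t$, we therefore have
$$D\Psi\to\Phi_t,\qquad N\partial_xw\to\partial_xg_x,\qquad N\partial_yw\to\partial_yg_y.$$
Also $N^2\partial_x\partial_yw$ tends to $\partial_x\partial_y(Dg_y\,g_x)$ in $\rho$ and to $\partial_x\partial_y(Dg_x\,g_y)$ in $\rho'$.

The map $D^2\Psi(w)$ is bounded and varies by $O(1/N)$ with $(x,y)$. Along a further subsequence it converges to constant symmetric bilinear maps $Q$ and $Q'$ in the two runs. Integrate in $x$ and $y$, and average over $x',y'\sim p$. Since $H_3\to0$,
$$\Phi_t[\tilde g_x,\tilde g_y]+(Q-Q')(\tilde g_x,\tilde g_y)=0\qquad(x,y\in D_2).$$
The first term is antisymmetric in $(x,y)$ and the second is symmetric, so both vanish. Thus $\mathcal L(\bar w_t)=\{0\}$, contrary to A3. This proves the claim.

We finish by decoupling, as in [10]. Let $x,x',y,y'$ be independent with density $p$. Two applications of Cauchy–Schwarz bound $\mathbb P(\|H(x,y)\|\le\epsilon)^4$ by the probability that all four values of $H$ have norm at most $\epsilon$. On that event $\|H_i\|\le4N^2\epsilon$ for each $i$. Lemma 4 gives the result with $\alpha=\beta/4$. ∎

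### B.2 Proof of Lemma 2

Relabel the samples so that $\rho$ has the identity order.

Let $\Lambda(w)$ be the second moment matrix of $[\tilde g_{X_1},\tilde g_{X_2}](w)$. The function $\det\Lambda(\bar w_t)$ is analytic, and it is nonzero at $t=0$ by A3. It therefore has finitely many zeros in $[0,1]$. Choose $c_1>0$ so that $\Lambda(\bar w_t)\succeq2c_1I$ outside finitely many intervals of total length at most $\kappa/2$. Put $W=\{w\in D_1:\Lambda(w)\succeq c_1I\}$.

Call an index $j$ *free* if $j=1$ or $w^\rho_{j-2}\notin W$. By Lemma 3(a,b), there are at most $\kappa N$ free indices, except with probability $e^{-cN}$.

For $z=(w,q)$, where $q$ is a row vector, define
$$\begin{aligned}T_xz&=\big(w+N^{-1}g_x(w),\ q(I+N^{-1}Dg_x(w))^{-1}\big),\\ R(z,x)&=q(I+N^{-1}Dg_x(w))^{-1}\partial_xg(w,x).\end{aligned}$$
Choose $C_1$ with $\|M_k^{\pm1}\|\le C_1$ for all runs, and set
$$\mathcal Q=\{C_1^{-1}\le\|q\|\le C_1\},\qquad\mathcal Z=D_1\times\{C_1^{-2}\le\|q\|\le C_1^2\}.$$
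For $q_0\in\mathcal Q$, the states $z_j=(w_j^\rho,q_0M_j^{-1})$ lie in $\mathcal Z$ and satisfy $z_j=T_{X_j}z_{j-1}$. For fixed $q_0$, the state $z_j$ depends only on $X_1,\dots,X_j$. By (A.1),
$$Nu^T\partial_{X_j}F_\rho=R(z_{j-1},X_j)\qquad\text{when }q_0=u^TM_N.\tag{B.1}$$

**Step 1: a given sample rarely matches.** Fix $z=(w,q)\in\mathcal Z$ with $w\in W$. Taylor expansion gives
$$\phi(x,x',y):=N\big(R(T_xz,y)-R(T_{x'}z,y)\big)=q\,\partial_y[g_x-g_{x'},g_y](w)+O(1/N).$$
This map is bounded and holomorphic on a fixed neighbourhood of $D_2^3$. Integrating its leading term from $y'$ to $y$, and averaging over $x',y'\sim p$, gives $q[\tilde g_x,\tilde g_y](w)$. The latter has $L^2$ norm at least $\sqrt{c_1}\|q\|$. Hence $\sup_{D_2^3}\|\phi\|\ge c$.

For any $z'\in\mathcal Z$ and independent $x,x',y\sim p$, Cauchy–Schwarz and Lemma 4 give
$$\mathbb P\big(\|R(T_xz,y)-R(z',y)\|\le\delta\big)^2\le\mathbb P(\|\phi\|\le2N\delta)\le C(N\delta)^\beta.$$
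Fix $\delta=N^{-B_0}$, with $B_0$ so large that the right side is at most $N^{-2}$.

**Step 2: all lists are short.** For $(q_0,z')\in\mathcal Q\times\mathcal Z$, define
$$\mathcal M_\delta(q_0,z')=\{j\text{ not free}:\|R(z_{j-1},X_j)-R(z',X_j)\|\le\delta\}.$$
Whether $j$ belongs to this list depends only on $X_1,\dots,X_j$. By Step 1, it does so with conditional probability at most $1/N$, given $X_1,\dots,X_{j-2}$.

Put $m=\lceil N^{\kappa/2}\rceil$. A list of size at least $2m$ contains $m$ indices of the same parity. Successive conditioning gives
$$\mathbb P(\#\mathcal M_\delta(q_0,z')\ge2m)\le\binom NmN^{-m}\le\frac1{m!}.$$
The expression inside the norm is uniformly Lipschitz in $(q_0,z')$. Take a union bound over a $c\delta$-net of size $N^C$. Except with probability $N^C/m!$, every list $\mathcal M_{\delta/2}(q_0,z')$ then has fewer than $2m$ elements. The total failure probability so far is $e^{-cN}+N^C/m!\le e^{-m}$.

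**Step 3: decoding.** Work outside the failure event, and put $B=B_0+2$. Suppose that $\|u^T(DF_\rho-DF_{\rho'})\|<N^{-B}$ for a unit vector $u$ and a run $\rho'$ with order $\pi'$. Round $u^TM_N$ and $u^TM_N'$ to points $q_0,q_0'$ of a fixed $N^{1-B}$-net of $\mathcal Q$. Let $z_k,z'_k$ be the resulting states in the two runs.

Apply (B.1) to both runs. For $j=\pi'(k)$ it gives
$$\|R(z_{j-1},X_j)-R(z'_{k-1},X_j)\|\le CN^{1-B}\le\delta/2.$$
So $\pi'(k)$ is either free or belongs to $\mathcal M_{\delta/2}(q_0,z'_{k-1})$.

Given $X$, the state $z'_{k-1}$ is determined by the start of $\rho'$, by $q'_0$, and by the first $k-1$ entries of $\pi'$. We can therefore specify $\rho'$ by its start, the two net points, the positions of the free indices in $\pi'$, and one list entry at each remaining position. The number of possibilities is at most
$$2N^C\,N^{\kappa N}(2m)^N\le N^{2\kappa N}.\qquad∎$$

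### B.3 Proof of Proposition 2

Let $\ell=N^{-(B+1)n-1}$. Partition $D_2$ into the Voronoi cells of a maximal $\ell/2$-separated set. Each cell is convex and has diameter at most $\ell$. By convexity of $D_2$, its volume is at least $c\ell^d$. Call a product of $N$ cells a *box*. Conditioned on a box, the samples are independent, and each density increases by a factor at most $N^C$.

Only boxes containing a point at which $\rho$ is regular contribute. Fix such a point $X^0$ in each of them. Call $\rho'$ *exceptional* for the box if $s_n(DH(X^0))<N^{-B}$, where $H=F_\rho-F_{\rho'}$.

Each box has at most $N^{2\kappa N}$ exceptional runs. By Lemma 1, their total contribution to the expectation is at most
$$N^{2\kappa N}\min\{1,N^C\epsilon^\alpha\}.\tag{B.2}$$
If $\epsilon\le N^{-N/(2n)}$, this is at most $N^{C-2\kappa N}$, because $\alpha/(2n)=4\kappa$. Otherwise $(\epsilon/\epsilon_N)^n\ge N!\,N^{-N/2}\ge e^NN^{2\kappa N}$, because $2\kappa\le1/4$. In both cases (B.2) is at most $e^{-N}(\epsilon/\epsilon_N)^n$.

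For the other runs we use a slicing bound of the kind in [16]. By the Cauchy–Binet formula and $\|DH\|\le1$, some $n$ columns of $DH(X^0)$ form a matrix with least singular value $s\ge cN^{-(B+1/2)n}$. Across the box, $DH$ changes by at most $C\sqrt N\ell\le s/2$.

On each convex slice in these $n$ coordinates we thus have $\|H(x)-H(x')\|\ge(s/2)\|x-x'\|$. The part of the slice where $\|H\|\le\epsilon$ has volume at most $C(\epsilon/s)^n$. These coordinates belong to at most $n$ samples, so
$$\mathbb P(\|H\|\le\epsilon\mid\text{box})\le N^C\epsilon^n.$$
If $\Delta(\rho,\rho')>\eta$ somewhere in a box, then $\Delta(\rho,\rho')>\eta/2$ throughout it. By Lemma 3(a), the non-exceptional runs contribute at most
$$N^C\epsilon^n\sum_{\rho'}\mathbb P(\Delta(\rho,\rho')>\eta/2)\le2N^Ce^{-cN}N!\,\epsilon^n.$$
Since $N!\,\epsilon^n\le(\epsilon/\epsilon_N)^n$, the result follows after decreasing $c$. ∎

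### B.4 Proof of Proposition 3

We integrate by parts in the data, as in Malliavin's method. Let $\chi=\chi_0(\Delta(\rho,\rho')/\eta_2)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. The constant $\eta_2$ is chosen below.

Fix both orders and a unit vector $u$, and put $H=u\cdot(Y_\rho-Y_{\rho'})$. Choose a nonzero smooth function $b\ge0$ with compact support in the interior of $D_2$. Define
$$v_j=b\,\nabla_x\big(u\cdot(\psi_{t_j}-\psi_{t_j'})\big),\qquad V=N^{-1/2}\sum_jv_j(X_j)\cdot\nabla_{X_j}.$$
As $N\to\infty$ and $\Delta(\rho,\rho')\to0$, Lemma 3(b) gives, uniformly in $u$,
$$VH\to\int_0^1\!\!\int_0^1\mathbb E\Big[b(X_1)\big\|\nabla_x\big(u\cdot(\psi_s-\psi_t)\big)(X_1)\big\|^2\Big]ds\,dt.\tag{B.3}$$
This quadratic form is positive definite. If it vanished at $u$, each $u\cdot(\psi_s-\psi_t)$ would be constant by analyticity, and zero by centring. That would give $u^T\Sigma u=0$. We may therefore fix $\eta_2$ so that $VH\ge c$ on the support of $\chi$.

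Apply (A.2) along the flow of $\sqrt NV$. It shows that $|V^kH|+|V^k\chi|\le C_k$ for every $k\ge1$. The divergence
$$\mathcal D=N^{-1/2}\sum_j\frac{\operatorname{div}(pv_j)}p(X_j)$$
is a normalized sum of independent, bounded, centred variables. Each of its moments is therefore bounded. Direct differentiation gives $|V^k\mathcal D|\le C_k$ for $k\ge1$.

For smooth $A$ supported in the support of $\chi$, integration by parts gives
$$\mathbb E[Ae^{i\lambda H}]=\frac i\lambda\,\mathbb E\Big[e^{i\lambda H}(V+\mathcal D)\frac A{VH}\Big].$$
There are no boundary terms, by the choice of $b$. Starting with $A=\chi$ and iterating $n+1$ times yields $|\mathbb E[\chi e^{i\lambda H}]|\le C|\lambda|^{-n-1}$, uniformly in $u$ and the orders.

Now average over the orders. The Fourier transform of the measure $\mathbb E[\chi;\,Y_\rho-Y_{\rho'}\in\cdot\,]$ is dominated by $C(1+\|\xi\|)^{-n-1}$. By Lemma 3(a,c), it converges pointwise to that of $\mathcal N(0,2\Sigma)$. The measure therefore has a density converging uniformly to $\varphi_{2\Sigma}$. Its contribution to the required expectation is at most $r^n(\varphi_{2\Sigma}(0)+o(1))\int\theta$.

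Where $\chi<1$, we have $\Delta(\rho,\rho')>\eta_2$. By Proposition 2, distinct regular pairs of this kind contribute at most $Ce^{-cN}r^n$. The event $\rho=\rho'$ contributes at most $\|\theta\|_\infty/N!$. ∎

## Appendix C. Proofs of the theorems

Write $\varphi=\varphi_\Sigma$, and let $\mathcal R$ be the event that $\rho^*$ is regular. Let $U$ be an independent uniform point of the unit ball. The next lemma shows that the true model is unlikely to lie near a small set of runs.

**Lemma 5.** *Let $r\ge r_N$. For any function $a\ge0$ on $\mathbb R^n$ determined by $X$,*
$$\mathbb E[a(Y^*+rU);\mathcal R]\le C\big(\mathbb E\|a\|_{L^2}^2\big)^{1/2}.\tag{C.1}$$
*For any set $\mathcal E$ of runs determined by $X$, and any $m>0$,*
$$\mathbb P\big(\mathcal R,\ \#\{\rho\in\mathcal E:\|Y_\rho-Y^*\|\le r\}\ge m\big)\le C\big(r^n\,\mathbb E\#\mathcal E/m\big)^{1/2}.\tag{C.2}$$

*Proof.* Given $X$, let $k^*$ be the sub-probability density of $Y^*+rU$ on $\mathcal R$. For two independent uniform runs from $w_0^*$, Proposition 3 gives
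$$\mathbb E\|k^*\|_{L^2}^2\le(\omega_nr^n)^{-1}\mathbb P(\|Y_\rho-Y_{\rho'}\|\le2r,\ \rho,\rho'\text{ regular})\le C.$$
Cauchy–Schwarz proves (C.1).

For (C.2), let $a$ be the indicator of the set of points within $2r$ of $Y_\rho$ for at least $m$ runs $\rho\in\mathcal E$. This set has volume at most $Cr^n\#\mathcal E/m$. On the event in (C.2) it contains $Y^*+rU$, so (C.1) applies. ∎

### C.1 Proof of Theorem 1

The convergence of $Y^*$ is Lemma 3(c). By linearity and sandwiching, we may take $\theta$ continuous and nonnegative with $\int\theta=1$. Put $r=\sqrt N\epsilon\to0$ and $\lambda=N!\,r^n=(\epsilon/\epsilon_N)^n\to\infty$. Define
$$k(y)=\lambda^{-1}\sum_{\pi\text{ regular}}\theta\big((Y_\pi-y)/r\big).$$
Proposition 3, applied to the autocorrelation of $\theta$, gives $\mathbb E\|k\|_{L^2}^2\le\varphi_{2\Sigma}(0)+o(1)$. Lemma 3(c) gives
$$\mathbb E\langle k,\varphi\rangle\to\mathbb E\varphi(G)=\|\varphi\|^2_{L^2}=\varphi_{2\Sigma}(0).$$
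Hence $\mathbb E\|k-\varphi\|_{L^2}^2\to0$.

For fixed $\delta\in(0,1)$, (C.1) now gives $\mathbb E[|k-\varphi|(Y^*+\delta rU);\mathcal R]\to0$. If $\operatorname{osc}_\theta$ is the modulus of continuity of $\theta$, Proposition 3 also gives
$$\mathbb E\big[|k(Y^*+\delta rU)-k(Y^*)|;\mathcal R\big]\le C\operatorname{osc}_\theta(\delta).$$
Let $N\to\infty$ and then $\delta\to0$. Since $\varphi$ is Lipschitz and $\mathbb P(\mathcal R)\to1$, we obtain $k(Y^*)-\varphi(Y^*)\to0$ in probability.

Finally, apply (C.2) to the irregular runs, with radius $Cr$ and $m=\delta\lambda$. Their expected number is $o(N!)$, so their contribution to the normalized sum tends to zero in probability. ∎

### C.2 Proof of Theorem 2

We perturb the data so slightly that their law is asymptotically unchanged. Nearby endpoints then receive independent displacements, up to a common shift. The idea that independent displacements produce Poisson statistics goes back to Dobrushin [13]; see also Liggett [17].

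Put $P_\pi=(F_\pi-w^*)/\epsilon_N=(Y_\pi-Y^*)/r_N$. Fix a Lipschitz function $\theta\ge0$ supported in the ball of radius $s$, and let $I_\theta=\int(1-e^{-\theta})$. By the Laplace functional criterion, it suffices to prove
$$\mathbb E\exp\Big(-\sum_\pi\theta(P_\pi)\Big)\to\mathbb Ee^{-I_\theta\varphi(G)}.\tag{C.3}$$
Proposition 3 gives
$$\mathbb E\big[\#\{\pi\text{ regular}:\|P_\pi\|\le L\};\mathcal R\big]\le CL^n\qquad(L\ge1).\tag{C.4}$$

**Step 1: nearby runs have unrelated orders.** Let $\mathcal N=\{\pi:\|P_\pi\|\le N\}$, and fix $\eta>0$. Let $\mathcal E$ contain all irregular runs. Let it also contain each regular $\rho$ for which some regular $\rho'\ne\rho$ has $\Delta(\rho,\rho')>\eta$ and $\|F_\rho-F_{\rho'}\|\le2N\epsilon_N$. By Proposition 2,
$$\mathbb E\#\mathcal E\le2N!\big(e^{-N^c}+(2N)^ne^{-cN}\big).$$
Applying (C.2) with $r=Nr_N$ and $m=1$ shows that $\mathcal N\cap\mathcal E=\emptyset$ with high probability.

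Now let $\eta=\eta_N$ tend to zero sufficiently slowly. With high probability, all runs in $\mathcal N\cup\{\rho^*\}$ are regular and have pairwise discrepancy at most $\eta_N$. We work on this event, which depends only on $(X,\sigma)$. By (C.4), $\#\mathcal N=O_{\mathbb P}(N^n)$.

**Step 2: perturbing the data.** Fix $K\ge\max\{s,1\}$. Let $X'=X+Kr_NZ$, where $Z$ is an independent standard Gaussian vector in $\mathbb R^{dN}$. By P1, $\|p(\cdot-z)-p\|_{L^1}\le C\|z\|$. The laws of $X'$ and $X$ are therefore within $CNKr_N=o(1)$ in total variation. We may compute the limit in (C.3) using $X'$.

With high probability, $X'\in D_2^N$ and $\|Z\|\le N^{2/3}$. Then, uniformly in $\pi$,
$$P_\pi(X')=P_\pi+K\xi_\pi+O(K^2N^2r_N),\qquad\xi_\pi:=\sqrt N\,(DF_\pi-DF_{\rho^*})Z,$$
and $\|\xi_\pi\|\le CN^{2/3}$. No run outside $\mathcal N$ reaches the support of $\theta$. Since $\theta$ is Lipschitz,
$$\sum_\pi\theta(P_\pi(X'))=\sum_{\pi\in\mathcal N}\theta(P_\pi+K\xi_\pi)+o_{\mathbb P}(1).\tag{C.5}$$

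**Step 3: the law of the displacements.** Put $A_t=\partial_x(\psi_t-\bar\psi)$ and $\Gamma=\int_0^1\mathbb E[A_tA_t^T](X_1)\,dt$. The argument following (B.3) shows that $\Gamma$ is positive definite.

Given $(X,\sigma)$, the $\xi_\pi$ are jointly Gaussian and centred. For $\pi,\pi'\in\mathcal N$, Lemma 3(b) gives their covariance as
$$\frac1N\sum_j\big[(A_{t_j}-A_{t_j^*})(A_{t'_j}-A_{t_j^*})^T\big](X_j)+o(1).$$
After expansion, each product involves at most two runs. Step 1 and $\int_0^1A_t\,dt=0$ thus yield, uniformly on $\mathcal N$,
$$\operatorname{Cov}(\xi_\pi,\xi_{\pi'}\mid X,\sigma)=(1+\mathbf 1_{\pi=\pi'})\Gamma+o(1).\tag{C.6}$$

Fix $R\ge2$. If $\pi\in\mathcal N$ and $\|P_\pi\|>RK$, its term in (C.5) is nonzero with conditional probability at most $CK^{-n}\exp(-c\|P_\pi\|^2/K^2)$. Sum over dyadic shells using (C.4). Discarding all these terms changes the Laplace functional by at most $Ce^{-cR^2}+o(1)$, with constants independent of $K$.

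For fixed $K$ and $R$, the number of remaining runs is tight by (C.4). The limiting covariance in (C.6) is nonsingular. Up to $o(1)$ in total variation, we may therefore replace their displacements $\xi_\pi$ by $\zeta_\pi-\zeta_0$. Here the $\zeta$'s are independent $\mathcal N(0,\Gamma)$ vectors, independent of $(X,\sigma)$.

**Step 4: the Laplace functional.** Given $(X,\sigma,\zeta_0)$, the Laplace functional of the remaining points is $\prod_{\|P_\pi\|\le RK}(1-a_\pi)$, where
$$a_\pi=K^{-n}\int(1-e^{-\theta(y)})\,\varphi_\Gamma\Big(\zeta_0+\frac{y-P_\pi}K\Big)dy=K^{-n}\Big(I_\theta\,\varphi_\Gamma\big(\zeta_0-P_\pi/K\big)+O(1/K)\Big).$$
Theorem 1 holds with $\epsilon=K_N\epsilon_N$ for every $K_N\to\infty$ with $K_Nr_N\to0$. By a diagonal argument, it also holds in the iterated limit $N\to\infty$, then $K\to\infty$.

Apply it, for each value of $\zeta_0$, to the test function $\varphi_\Gamma(\zeta_0-y)\mathbf 1_{\|y\|\le R}$. In the iterated limit, $\max_\pi a_\pi\to0$ and
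$$\sum_{\|P_\pi\|\le RK}a_\pi-I_\theta\,\varphi(Y^*)\int_{\|y\|\le R}\varphi_\Gamma(\zeta_0-y)\,dy\to0\quad\text{in probability}.$$
The product is therefore asymptotic to $\exp(-\sum a_\pi)$. Take expectations, use the convergence of $Y^*$ to $G$, and let $R\to\infty$. This proves (C.3).

The probability that the ball of radius $s$ is empty thus tends to $\mathbb E\exp(-\omega_ns^n\varphi(G))$, which is (3.1). Letting $s\to0$ and $s\to\infty$ gives the last assertion. ∎

### C.3 Proof of Theorem 3

Form a bipartite graph between runs from $w_0$ and runs from $w_0^*$, joining two runs when their endpoints are within $\epsilon$. Put $\lambda=\omega_n(\epsilon/\epsilon_N)^n$. For each order $\pi$,
$$N!\,\mathbb P(\tilde\pi=\pi\mid X)\ge L(\pi):=\sum_{\rho\text{ adjacent to }\pi}\frac1{\deg\rho}.$$
The total variation distance is therefore at most $\mathbb E(1-L(\pi))_+$, with $\pi$ uniform and independent of $X$.

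Fix $\delta>0$. Let $\mathcal E$ be the set of runs $\rho$ from $w_0^*$ with $\deg\rho>\lambda(\varphi(Y_\rho)+\delta)$. Theorem 1 gives $\mathbb E\#\mathcal E=o(N!)$.

The proofs of Lemma 5 and Theorem 1 are unchanged when the two starts are exchanged. Hence, with high probability, $\deg\pi\ge\lambda(\varphi(Y_\pi)-\delta)$, and at most $\delta\lambda$ neighbours of $\pi$ lie in $\mathcal E$. Every other neighbour has degree at most $\lambda(\varphi(Y_\pi)+2\delta)$, because $\sqrt N\epsilon\to0$. On this event,
$$L(\pi)\ge\frac{\varphi(Y_\pi)-2\delta}{\varphi(Y_\pi)+2\delta}.$$
The upper limit of the distance is at most $\mathbb E\min\{1,4\delta/\varphi(G)\}$, which tends to zero with $\delta$. ∎

## Appendix D. Applicability of Assumptions A1–A3

**Lemma 6.** *Let $f=\frac12(m(w,z)-y)^2$, where $m$ is real analytic everywhere and $m(w,0)=0$. Assume P1 and A1. Suppose that $w_0$ is not a critical point of the population loss, and that the functions $\partial_{w_i}m(w_0,\cdot)$ are linearly independent. Then A2 and A3 hold.*

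*Proof.* Put $m_t=m(\bar w_t,\cdot)$ and $a_t=\nabla_wm(\bar w_t,\cdot)$. The flow never meets a critical point, and the population loss strictly decreases along it. Hence $a_t\not\equiv0$, and $m_s\not\equiv m_t$ for $s\ne t$. Since $\Phi_t\bar g(\bar w_t)=\bar g(\bar w_1)$,
$$\psi_t(z,y)=\tau\Phi_ta_t(z)(y-m_t(z))-\bar g(\bar w_1).$$

Suppose that $u\cdot\psi_s=u\cdot\psi_t$ for some $s\ne t$. Comparing coefficients in $y$ gives $u^T\Phi_sa_s=u^T\Phi_ta_t=:q$ and $q(m_s-m_t)=0$. Analyticity forces $q\equiv0$.

If $\psi_s=\psi_t$, this holds for every $u$, which contradicts $a_t\not\equiv0$. If $u^T\Sigma u=0$, it holds for $(s,t)=(0,1)$, and linear independence gives $u=0$. This proves A2.

For A3, fix any $w$. Write $a=\nabla_wm$, $A=\nabla_w^2m$ and $e=y-m$ at $x=(z,y)$, with primes for $x'$. Then
$$\tau^{-2}[g_x,g_{x'}]=ee'(A'a-Aa')+(a\cdot a')(e'a-ea').$$
If $u\perp\mathcal L(w)$, then $u\cdot[g_x,g_{x'}]$ is a function of $x$ plus a function of $x'$. Differentiating in $y$ shows that
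$$e'\,u\cdot(A'a-Aa')-(a\cdot a')\,u\cdot a'$$
does not depend on $x'$. By analyticity this holds on all of $\mathbb R^d\times\mathbb R^d$. The expression vanishes at $z'=0$ and equals $-\|a\|^2u\cdot a$ at $x'=x$. Hence $u\cdot a\equiv0$, and
$$\mathcal L(w)\supseteq\operatorname{span}\{\nabla_wm(w,z):z\in\mathbb R^{d-1}\}.\tag{D.1}$$
The right side is $\mathbb R^n$ at $w_0$ and is nonzero at every $\bar w_t$. ∎

*Proof of Proposition 1.*

**Linear regression.** The gradient grows linearly in $w$, so Gronwall's inequality gives A1. The inclusion (D.1) holds at every $w$ and gives A3. We have $\Phi_t=\exp(-\tau(1-t)\mathbb Ezz^T)$, with $\mathbb Ezz^T$ positive definite. If $u\cdot\psi_s=u\cdot\psi_t$ and $s\ne t$, comparing coefficients of $y$ gives $\Phi_su=\Phi_tu$, so $u=0$. This proves A2 at every checkpoint.

**Shallow tanh networks.** On $D_2$ we have $\|\nabla_vf\|\le C(1+\|v\|)$ and $\|\nabla_Wf\|\le C(1+\|v\|)^2$. These inequalities bound first $v$ and then $W$, which gives A1.

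The linear independence required by Lemma 6 is a form of Fukumizu's criterion [14]. We include the argument. Suppose that
$$\sum_i\big(\alpha_i\tanh(W_i\cdot z)+(\beta_i\cdot z)\tanh'(W_i\cdot z)\big)\equiv0.$$
Restrict to a line $z=se$ on which the numbers $|W_i\cdot e|$ are nonzero and distinct, and continue meromorphically in $s$. For the unit with the largest $|W_i\cdot e|$, the pole nearest the origin is shared with no other unit. Its double-pole coefficient gives $\beta_i\cdot e=0$, and its simple-pole coefficient then gives $\alpha_i=0$.

Repeat with the remaining units. Almost every $e$ is admissible, so all $\alpha_i$ and $\beta_i$ vanish. Since every $v_i\ne0$, the parameter derivatives of $m$ are linearly independent.

Finally, the population loss is analytic and nonconstant, so its critical set has measure zero. Theorem 2 now applies to both models. ∎
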